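# How Often Does Training Find the In-Context Autoregressive Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of linear attention with a learnable positional encoding can exactly predict the process $s_{t+1}=Ws_t$ when the matrices $W$ commute. Sander et al. (2024) showed that, in dimension $d$, this takes $d$ heads for unitary matrices and $d/2$ heads for rotations. They left open whether training finds these solutions. We study this question for gradient flow in their model. For unitary matrices, almost every initialization converges to a global minimum. For rotations with $d/2$ heads, global convergence is false. The loss has $2^{d/2}$ valleys, and in all but one of them the error on a context of length $T$ is at least $d/(T+49d^2)$. Our main result determines which valley training selects, starting from Gaussian attention weights and a zero positional encoding. As the maximal context length $T_{\max}$ grows, the probability of reaching zero loss tends to exactly $2^{-d/2}$. The other runs end with loss $d\log T_{\max}+O(1)$.

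## 1 Introduction

Causal Transformers (Vaswani et al., 2017) are trained to predict the next token, and they come out of training able to adapt their prediction rule to the context. Sander et al. (2024) proposed a model in which this ability can be described completely. Each sequence follows $s_{t+1}=Ws_t$ with its own matrix $W$, drawn from a commuting family. They characterized the diagonal one-layer linear Transformers that have zero loss. For rotations, these Transformers can use the identity $2\cos(\vartheta)R_\vartheta-I_2=R_{2\vartheta}$, and then need only one head per plane of rotation.

These results describe a trained model only if training reaches a global minimum. When the heads and the positional encoding are trained together, Sander et al. prove convergence in a scalar case. They state the general unitary and orthogonal cases as open, and report experiments in which training succeeds. We show that their convergence result extends to the whole unitary case, and that it fails for rotations in a way that can be quantified exactly.

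**Our contributions are the following.**

- In §3, we compute the population loss. For rotations, it contains a matrix completion problem.
- In §4, we prove global convergence for unitary matrices, for every dimension, number of heads and context length.
- In §5.1, we consider rotations with $d/2$ heads. Each head can compute a cosine or a sine, which splits the low-loss region into $2^{d/2}$ valleys. A single sine forces an error of about $d/T$, and we match this lower bound with a construction.
- In §5.2, we follow gradient flow from random initialization to infinite time. For long contexts, the valley that it enters is uniformly distributed, and it reaches zero loss exactly when every head is a cosine (Theorem 1).

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The all-ones vector is $\mathbf 1$. The product $\odot$ and powers of vectors are element-wise. A critical point is *second-order* if its Hessian is positive semi-definite. We set $n=T_{\max}-1$.

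## 2 Background and previous works

**In-context autoregressive learning.** Von Oswald et al. (2023) showed that attention on augmented tokens $(0,s_t,s_{t-1})$ can perform a gradient step on an inner least squares problem. Zheng et al. (2024) proved that gradient flow finds this mechanism from a structured initialization, under conditions on the first token. Sander and Peyré (2025) and Cole et al. (2025) study what deeper models can express. None of these works trains the non-augmented model, in which the positional encoding has to be learned together with the heads.

**Training dynamics of attention.** For in-context regression, convergence from suitable initializations is known for linear attention (Zhang et al., 2024) and for multi-head softmax attention (Chen et al., 2024). Petit et al. (2026) prove conditional global convergence with infinitely many heads. Snell et al. (2021) give a task on which one head is expressive enough but can fail to train, and observe that additional heads help.

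**Linear networks.** Convergence proofs for linear networks combine conservation laws, Łojasiewicz's theorem and the avoidance of strict saddles (Bah et al., 2022; Lee et al., 2019). Our proof in §4 follows this scheme.

**Spurious valleys.** We borrow this term from Venturi et al. (2019). Safran and Shamir (2018) found spurious minima in ReLU networks that are just wide enough to fit their target. The work closest to §5 is that of Yalcin et al. (2022). They perturb matrix completion problems that have a sign symmetry and obtain exponentially many spurious minima. In rank one, they show that random initialization fails with high probability. The idea that a sign symmetry makes the basins equally likely appears there. Their instances are designed to be close to symmetric. Our loss is given, has rank $d/2$, and lacks the symmetry. We have to show that the symmetry emerges during training, through the dynamics of the positional encoding.

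## 3 Linear attention for commuting AR processes

**Token encoding.** We use the non-augmented setting of Sander et al. (2024, §5). In a common eigenbasis, $W=\mathrm{diag}(\lambda)$ and $s_t=\lambda^{t-1}\in\mathbb C^d$.

- In the *unitary case*, the $\lambda_i$ are independent and uniform on the unit circle.
- In the *orthogonal case*, $d=2\delta$ and the coordinates form $\delta$ planes $\{2b-1,2b\}$. We write $i'$ for the other coordinate in the plane of $i$. Then $\lambda_{i'}=\bar\lambda_i$, and the $\lambda_{2b}$ are independent and uniform on the unit circle.

**Model and training process.** There are $H$ heads with real diagonal query-key and output-value matrices. Their diagonals are the rows of $A,B\in\mathbb R^{H\times d}$, and we set $C=B^\top A$. The positional encoding consists of the real numbers $P_{T-1,t}$ for $2\le T\le T_{\max}$ and $1\le t\le T$. With $\theta=(A,B,P)$, the prediction of $s_{T+1}$ is

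$$
\mathcal T_\theta(s_{1:T})=\sum_{t=1}^T P_{T-1,t}\,\big(C\lambda^{t-T+1}\big)\odot\lambda^{t-1}.
$$

The loss is

$$
\ell(\theta)=\sum_{T=2}^{T_{\max}}l_T(\theta),\qquad l_T(\theta)=\mathbb E\|\mathcal T_\theta(s_{1:T})-\lambda^T\|^2 .
$$

Training is the gradient flow $d\theta/d\tau=-\nabla\ell(\theta)$.

**Closed form of the loss.** For a given $T$, write $p_t=P_{T-1,t}$ and

$$
r=p_T,\qquad q=p_{T-1},\qquad \sigma=\sum_{t\ne T-1}p_t,\qquad \alpha=\sum_{t\neq T-1}p_t^2 .
$$

Let $m=C\mathbf 1$. In the orthogonal case, let $v_i=C_{ii'}$, let $C^\circ$ be $C$ with all entries $(i,i')$ set to zero, and let $N=\|C^\circ\|^2$. When $N>0$, we define two quantities that are invariant under rescaling of $C$:

$$
\chi=\frac{(\operatorname{Tr}C)^2}{N}\le d,\qquad \beta=\frac{\operatorname{dist}(v,\mathbb Rm)^2}{N}.
$$

**Lemma 1.** *In the unitary case,*
$$
l_T=\alpha\|C\|^2-2r\operatorname{Tr}C+d+q^2\|m\|^2. \tag{1}
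$$
*In the orthogonal case,*
$$
l_T=\alpha N-2r\operatorname{Tr}C+d+\|\sigma v+qm\|^2, \tag{2}
$$
*and if $N>0$ then, with $k=T-1$,*
$$
\min_p l_T=d-\chi+\frac{\chi\beta}{1+k\beta}\ \ge\ \max\Big(d-\chi,\ \frac{d\beta}{1+k\beta}\Big). \tag{3}
$$

The proof is in Appendix A.1. The unitary formula printed by Sander et al. has an additional term $q^2\|C\|^2$, due to a double count that does not affect their minimizers.

Equation (2) gives $l_T\ge\|rC^\circ-I\|^2$. This is the error of completing the identity by a matrix of rank at most $H$ when the entries $(i,i')$ are hidden.

## 4 Unitary context matrices

**Proposition 1 (Global convergence).** *Consider the unitary case, with any $d,H\ge1$ and $T_{\max}\ge2$. For almost every initialization, gradient flow converges to a global minimizer of $\ell$. The minimal loss is $n\max(d-H,0)$.*

*Proof sketch.* Conservation laws keep the trajectory bounded and away from $A=B=0$. Every other second-order critical point is a global minimizer. ∎

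The full proof is in Appendix A.2. It also covers the restricted loss $\sum_T\|p_TB^\top A-I\|^2$, for which Sander et al. state the open problem.

## 5 Orthogonal context matrices

We now take $H=\delta$, the smallest number of heads for which zero loss is possible.

### 5.1 Cosine heads and sine heads

For $\omega\in\{\pm1\}^\delta$, let $C_\omega$ be the block diagonal matrix with blocks $\begin{pmatrix}1&\omega_b\\ \omega_b&1\end{pmatrix}$. It has rank $\delta$, with one head per plane. If plane $b$ rotates by $\vartheta_b$, the attention score of its head is proportional to $\cos((t-T+1)\vartheta_b)$ when $\omega_b=1$, and to $\sin((t-T+1)\vartheta_b)$ when $\omega_b=-1$.

Up to scaling, the exact solution of Sander et al. is $C=C_{\mathbf 1}$ with $p_T=1$, $p_{T-1}=-1/2$ and all other $p_t=0$. There is a second way to predict, which works for every $\omega$ and uses the whole context:

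$$
p_T=1-\tfrac1T,\qquad p_{T-1}=0,\qquad p_t=-\tfrac1T\quad(t\le T-2). \tag{4}
$$

Whenever $C^\circ=I$, equation (2) shows that this encoding has error

$$
l_T=\frac{(T-1)d+\|v\|^2}{T^2}. \tag{5}
$$

At $C_\omega$, this equals $d/T$. The next definition extends the choice between cosine and sine to arbitrary parameters.

**Definition 1 (Signature and valleys).** The *signature* of $\theta$ is the vector with entries
$$
\operatorname{sign}\big((C_{2b-1,2b}+C_{2b,2b-1})\operatorname{Tr}C\big),\qquad 1\le b\le\delta .
$$
For $\omega\in\{\pm1\}^\delta$, the *valley* $\mathcal V_\omega$ is the set of $\theta$ with signature $\omega$ and $\ell(\theta)<n$.

**Proposition 2 (Spurious valleys).** *Consider the orthogonal case with $H=\delta$.*

1. *The valleys are open and partition $\{\ell<n\}$. Hence no continuous path with non-increasing loss leaves a valley.*
2. *If the signature of $\theta$ has an entry $-1$, then for every $T$,*
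$$
l_T(\theta)\ge\frac{d}{T+49d^2}.
$$
3. *Every $\omega\in\{\pm1\}^\delta$ is the signature of a point with $l_T=d/T$ for all $T$. In particular, all valleys are non-empty when $\sum_{T=2}^{T_{\max}}d/T<n$.*

*Proof sketch.* A small error forces $rC$ to be close to a block diagonal matrix whose blocks are nearly singular. A block cannot change sign while it stays nearly singular. A negative block yields a direction that is orthogonal to $m$ but not to $v$. This bounds $\beta$ from below, and (3) applies. ∎

The full proof is in Appendix A.3. Thus $2^\delta-1$ valleys have infimum $d\log T_{\max}+O(1)$, and leaving one of them requires raising the loss to $T_{\max}-1$. Already for $d=2$, $H=1$ and $T_{\max}=3$, an open set of initializations never approaches a global minimum.

### 5.2 The valley selected by training

Spurious valleys could be harmless if random initialization rarely led to them. To find where training goes, we use an auxiliary flow on the unit sphere of $\mathbb R^{\delta\times d}$:

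$$
\frac{dX}{ds}=F(X):=\mathcal N(X)X-X(X^\top X)^\circ,\qquad \mathcal N(X)=\|(X^\top X)^\circ\|^2. \tag{6}
$$

This is the Riemannian gradient flow of $\mathcal N/4$. It does not depend on $T_{\max}$.

**Lemma 2.** *For almost every $X_0$ on the sphere, the solution of (6) converges to a point $X_\infty$ with $X_\infty^\top X_\infty=C_\omega/d$, for some $\omega=\Omega(X_0)\in\{\pm1\}^\delta$. Negating column $2b$ of $X_0$ negates $\omega_b$ and leaves the other entries unchanged.*

The proof is in Appendix A.4. We can now state our main result.

**Theorem 1 (Probability of exact learning).** *Consider the orthogonal case with $H=\delta=d/2$. For almost every $(A_0,B_0)$, the following holds. Let $X_0$ be the normalization of $A_0+\operatorname{sign}(\langle A_0,B_0\rangle)B_0$, and let $\omega=\Omega(X_0)$. For all sufficiently large $T_{\max}$, gradient flow started at $(A_0,B_0,P=0)$ lies in $\mathcal V_\omega$ at all times $\tau\ge1$. Moreover:*

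1. *If $\omega=\mathbf 1$, it converges to a point with zero loss.*
2. *If $\omega\ne\mathbf 1$, its limiting loss differs from $d\log T_{\max}$ by at most a constant depending only on $d$.*

*In particular, if the entries of $A_0$ and $B_0$ are i.i.d. with a fixed even density, for instance a centered Gaussian, then*
$$
\lim_{T_{\max}\to\infty}\ \mathbb P\Big(\lim_{\tau\to\infty}\ell(\theta(\tau))=0\Big)=2^{-d/2}.
$$

*Proof sketch.* Only the last term of (2) distinguishes cosines from sines. The sum $\sigma$ pools $T-1$ trainable entries, so the positional encoding can suppress this term quickly, as it does in (4). A regret inequality shows that the total effect of this term on the heads is $O(n^{-1/4})$ during the phase in which they form. The heads therefore follow (6), which has no preference between the two signs. The loss then falls below the barrier of Proposition 2. If all heads are cosines, a second use of the regret inequality traps the trajectory in a region whose critical points all have zero loss. ∎

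The full proof is in Appendix A.5.

**Role of an additional head.** The barrier is specific to $H=\delta$. Represent $C_\omega$ with $A=B$, where the two columns of plane $b$ are $e_b$ and $\omega_be_b$. With one more head, a column $-e_b$ can be rotated to $e_b$ through $e_{\delta+1}$, one plane at a time. Along this path $C^\circ=I$ and $|v_i|\le1$, so (5) keeps $l_T\le d/T$. This is consistent with the successful orthogonal run of Sander et al., which uses $H=8$ heads in dimension $10$.

## Conclusion

For unitary context matrices, the minimizers described by Sander et al. (2024) are what gradient flow learns. For rotations, half as many heads can represent an exact predictor. With that number of heads and long contexts, gradient flow finds it with probability tending to $2^{-d/2}$. In the other runs, the error remains at least $d/(T+49d^2)$ however long training continues.

**Future work.** Theorem 1 fixes $d$ and does not quantify how large $T_{\max}$ must be. Our results concern gradient flow in the real diagonal parametrization, and the signature relies on that parametrization. For rotations with $H>d/2$, the probability of success remains open.

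## A Proofs

Gradient flow exists for all positive times, because $\int\|\dot\theta\|^2\le\ell(\theta(0))$. We use three published results. The first two apply to gradient flows of non-negative polynomials on a Euclidean space or a sphere.

- **(F1)** A bounded trajectory converges to a critical point (Łojasiewicz, 1984).
- **(F2)** For a $C^1$ self-map of a manifold with everywhere invertible differential, the set of points converging to a fixed point with an eigenvalue of modulus greater than one has measure zero (Lee et al., 2019, Theorem 2). Applied to the time-one map, this shows that for almost every initialization, the limit of the flow is a second-order critical point if it exists.
- **(F3)** For every matrix $M$, each second-order critical point of $(A,B)\mapsto\|B^\top A-M\|^2$ is a global minimizer (Zhu et al., 2020, extending Baldi and Hornik, 1989).

The loss is invariant under $(A,B)\mapsto(GA,G^{-\top}B)$ and under $(A,P)\mapsto(cA,P/c)$. Differentiating these identities shows that $AA^\top-BB^\top$ and $\|A\|^2-\|P\|^2$ are conserved. Therefore $\|A\|^2$, $\|B\|^2$ and $\|P\|^2$ differ by constants, and
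$$
\|C\|^2=\operatorname{Tr}(AA^\top BB^\top)\ge\|A\|^4/H-O(\|A\|^2).
$$
This gives a fourth fact.

- **(F4)** On an unbounded trajectory, $\|C\|$ and $\|P\|$ tend to infinity along a common sequence of times.

### A.1 Proof of Lemma 1

Coordinate $i$ of the prediction is $\sum_{t,j}p_tC_{ij}\lambda_j^{t-T+1}\lambda_i^{t-1}$. Distinct monomials in the independent eigenvalues are orthonormal.

Every pair $(t,j)$ with $t=T-1$ gives the monomial $\lambda_i^{T-2}$. In the orthogonal case, so does every pair with $j=i'$. The coefficient of this monomial is therefore $qm_i$ in the unitary case and $\sigma v_i+qm_i$ in the orthogonal case.

The remaining pairs give monomials that differ from this one and from each other. Indeed, $j=i$ gives $\lambda_i^{2t-T}$. Any other $j$ gives a non-zero power of an eigenvalue independent of $\lambda_i$, and then the exponent of $\lambda_i$ determines $t$ and the other factor determines $j$. The target $\lambda_i^T$ corresponds to $(t,j)=(T,i)$. Summing squared coefficients gives (1) and (2).

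Minimizing the last term of (2) over $q$ gives $N\beta\sigma^2$. What remains is a quadratic function of $(p_t)_{t\ne T-1}\in\mathbb R^k$ with matrix $N(I+\beta\mathbf 1\mathbf 1^\top)$. The diagonal entries of its inverse are $N^{-1}(1-\beta/(1+k\beta))$, which gives the equality in (3). The inequality follows from $\chi\le d$ and $\beta/(1+k\beta)\le1$. ∎

### A.2 Proof of Proposition 1

We index $r,q,\alpha$ by $T$.

**Convergence.** By (1), $\dot q_T=-2\|m\|^2q_T$, so $q_T$ is bounded. Since $l_T\ge(\sqrt{\alpha_T}\|C\|-\sqrt d)^2$, the product $\alpha_T\|C\|^2$ is also bounded. By (F4), the trajectory is bounded. By (F1) and (F2), for almost every initialization it converges to a second-order critical point. At this point $(A,B)\ne0$, because the conserved quantity $\|A\|^2-\|B\|^2$ is non-zero almost everywhere.

**Degenerate limits.** If a positive semi-definite Hessian vanishes in some direction, then all mixed second derivatives involving that direction vanish. We apply this twice, using $\partial_{r_T}\ell=2r_T\|C\|^2-2\operatorname{Tr}C$.

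If $C=0$, then $\partial^2_{r_T}\ell=0$, whereas $\nabla_{(A,B)}\partial_{r_T}\ell=-2(B,A)\neq0$. Hence $C\ne0$. Stationarity in $P$ now gives, for every $T$,
$$
p_t=0\quad(t\le T-2),\qquad r_T=r:=\operatorname{Tr}C/\|C\|^2,\qquad q_Tm=0 .
$$

Suppose that $r=0$. Replacing $B$ by $B(I+\phi C)$ replaces $C$ by $(I+\phi C^\top)C$. This preserves $q_Tm=0$, so the loss is constant in $\phi$. But $\partial_\phi\partial_{r_T}\ell=-2\|C\|^2\ne0$. Hence $r\ne0$.

**Optimality.** Freeze $P$ and set $\Sigma=nr^2I+(\sum_Tq_T^2)\mathbf 1\mathbf 1^\top\succ0$. Up to an additive constant, the loss is $\|B^\top A\Sigma^{1/2}-nr\Sigma^{-1/2}\|^2$. By (F3), $C$ minimizes it among matrices of rank at most $H$.

If $H\ge d$, then $C=nr\Sigma^{-1}$ is invertible. Thus $m\ne0$, all $q_T$ vanish, and $\ell=0$.

If $H<d$, compare with $C=\Pi/r$, where $\Pi$ is an orthogonal projector of rank $H$ with $\Pi\mathbf 1=0$. This gives $\ell\le n(d-H)$. This value is optimal, since $l_T\ge\|r_TC-I\|^2\ge d-H$ for all parameters.

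The argument is unchanged if the entries of $P$ other than the $r_T$ are frozen at zero. ∎

### A.3 Proof of Proposition 2

Fix $T$ and suppose that $l_T\le\epsilon^2$ with $\epsilon<1$. Set $Y=rC$ and $E=Y^\circ-I$, so that $\|E\|\le\epsilon$. The diagonal of $Y$ is positive. The signature and $\beta$ are invariant under non-zero rescaling of $C$, so we compute them, and $v,m,N$, from $Y$.

The matrix $M=Y-E$ is block diagonal, with blocks $\begin{pmatrix}1&v_i\\ v_{i'}&1\end{pmatrix}$. Each block has a singular value at least $1$. Since $Y$ has rank at most $\delta$, Weyl's inequality has two consequences:

- the other singular value of each block is at most $\epsilon$;
- $Y$ has exactly $\delta$ non-zero singular values, all at least $1-\epsilon$.

Fix a plane $\{i,i'\}$, and choose a unit vector $g$ supported on it with $\|M^\top g\|\le\epsilon$. Then $1+(v_i+v_{i'})g_ig_{i'}=g^\top Mg\le\epsilon<1$, so
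$$
(v_i+v_{i'})\,g_ig_{i'}<0. \tag{7}
$$

**Claim 1.** If $\ell<n$, then $l_T<1$ for some $T$. By (7) and $\operatorname{Tr}Y>0$, no entry of the signature vanishes. The signature is therefore locally constant on the open set $\{\ell<n\}$.

**Claim 2.** Take $\epsilon=1/(7\sqrt d)$. If $l_T>\epsilon^2=d/(49d^2)$, there is nothing to prove. Otherwise, choose a plane with $v_i+v_{i'}<0$. By (7), $g_ig_{i'}>0$, so $|\langle g,\mathbf 1\rangle|\ge1$.

Let $h$ be the projection of $g$ onto the orthogonal complement of the range of $Y$. Since $\|Y^\top g\|\le2\epsilon$, we have $\|g-h\|\le2\epsilon/(1-\epsilon)$. Also, $\|h\|\le1$ and $h$ is orthogonal to $m=Y\mathbf 1$. Using $v=m-\mathbf 1-E\mathbf 1$, we obtain
$$
\operatorname{dist}(v,\mathbb Rm)\ge|\langle h,\mathbf 1+E\mathbf 1\rangle|\ge1-\sqrt d\Big(\frac{2\epsilon}{1-\epsilon}+\epsilon\Big)\ge\frac12 .
$$
As $N\le(\sqrt d+\epsilon)^2\le2d$, it follows that $\beta\ge1/(8d)$. Then (3) gives $l_T\ge d/(T-1+8d)$, which implies the claim.

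**Claim 3.** Take $C=C_\omega$ with the encoding (4), and apply (5). ∎

### A.4 Proof of Lemma 2

By (F1) and (F2), for almost every $X_0$ the flow converges to a second-order critical point $X_\infty$ of $\mathcal N$ on the sphere. Define $g(X)=\|(X^\top X)^\circ-I\|^2$ on the whole space. For $\|X\|=1$, we have $\mathcal N(X)\ge1/d$ and
$$
g(cX)=\mathcal N(X)\big(c^2-1/\mathcal N(X)\big)^2+d-1/\mathcal N(X).
$$
Hence $\tilde X=X_\infty/\sqrt{\mathcal N(X_\infty)}$ is a second-order critical point of $g$.

For a matrix $X$ with columns $x_i$, make the orthogonal change of columns $x_b^\pm=(x_{2b-1}\pm x_{2b})/\sqrt2$. Set $S=XX^\top$ and $\nu_b=(\|x_b^+\|^2-\|x_b^-\|^2)/2$. Then
$$
g=\|S-I_\delta\|^2-2\|\nu\|^2+\delta .
$$
At $\tilde X$, stationarity reads $Sx_b^\pm=(1\pm\nu_b)x_b^\pm$.

**The columns $x_b^\pm$ of $\tilde X$ are pairwise orthogonal.** Replace two of them, $x$ and $y$, by $x\cos\phi+y\sin\phi$ and $y\cos\phi-x\sin\phi$. This preserves $S$. It changes their squared norms by $\pm\Delta(\phi)$, where $\Delta'(0)=2\langle x,y\rangle$. The vector $\nu$ moves by $\Delta$ times a fixed non-zero vector, so $g$ is a strictly concave quadratic function of $\Delta$. If $\langle x,y\rangle\ne0$, then $\Delta$ is a local coordinate on this curve, which contradicts second-order criticality. In particular, at most $\delta$ columns are non-zero.

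**Every plane has a non-zero column.** Suppose that $x_c^+=x_c^-=0$. If $Sh=0$ for a unit vector $h$, then setting $x_c^+=\phi h$ changes $g$ by $-2\phi^2+O(\phi^4)$, which is impossible. So $S$ is invertible and exactly $\delta$ columns are non-zero. Let $\mathcal J$ be their index set. Some plane $b$ has both of its columns in $\mathcal J$. Let $\mathcal J'$ be obtained from $\mathcal J$ by replacing these two columns with those of plane $c$.

In the new columns, the flow (6) reads $dx_b^\pm/ds=((\mathcal N\pm\nu_b)I-S)x_b^\pm$. Consequently,
$$
\frac{d}{ds}\det X_{\mathcal J}=\Big(\delta\mathcal N-\operatorname{Tr}S+\sum_{(a,\pm)\in\mathcal J}\pm\nu_a\Big)\det X_{\mathcal J}.
$$
A plane with both columns selected contributes zero to the sum. So $\det X_{\mathcal J'}$ solves the same scalar equation. For almost every $X_0$, all maximal minors are non-zero, and the ratio of these two minors is then a non-zero constant. This contradicts $\det\tilde X_{\mathcal J}\ne0=\det\tilde X_{\mathcal J'}$.

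**Identification of the limit.** Each plane therefore has exactly one non-zero column $x$. Stationarity gives $\|x\|^2=1+\|x\|^2/2$, so $\|x\|^2=2$ and $\nu_b=\pm1$. In the original columns, this means $\tilde X^\top\tilde X=C_\nu$. Taking traces gives $X_\infty^\top X_\infty=C_\nu/d$.

Finally, $F(XD)=F(X)D$ for every diagonal sign matrix $D$. This proves the last assertion. ∎

### A.5 Proof of Theorem 1

Fix $(A_0,B_0)$ such that $\langle A_0,B_0\rangle\ne0$ and Lemma 2 applies to $X_0$. This excludes a null set. The map $(B,P)\mapsto(-B,-P)$ preserves the loss, the flow and the signature, so we may assume that $\langle A_0,B_0\rangle>0$. Implicit constants may depend on $d$ and $(A_0,B_0)$, but never on $n$ or $k$.

#### Step 1: Reduction of the positional encoding

Index the rows of $P$ by $k=T-1\in\{1,\dots,n\}$, and set $\rho_k=\sigma_kv+q_km$. By (2), for $t\ne T-1$,
$$
\dot p_t=-2\big(Np_t-1_{t=T}\operatorname{Tr}C+\langle v,\rho_k\rangle\big).
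$$
Define $w$ by $\dot w=2(\operatorname{Tr}C-Nw)$ and $w(0)=0$. The $k$ numbers $p_t-w1_{t=T}$ solve the same linear equation and start at zero. They are thus all equal to $(\sigma_k-w)/k$. It follows that $r_k=w+(\sigma_k-w)/k$ and $\alpha_k=w^2+(\sigma_k^2-w^2)/k$, so

$$
l_{k+1}=\Big(1-\frac1k\Big)\|wC^\circ-I\|^2+\psi_k,\qquad 
\psi_k=\frac1k\|\sigma_kC^\circ-I\|^2+\|\rho_k\|^2. \tag{8}
$$

Moreover, $\dot\sigma_k=-k\,\partial_\sigma\psi_k$ and $\dot q_k=-\partial_q\psi_k$. The function $\psi_k$ is convex in $(\sigma_k,q_k)$. For any constants $(\bar\sigma,\bar q)$, we therefore have the regret inequality of online gradient descent (Zinkevich, 2003):

$$
\frac12\frac{d}{d\tau}\Big(\frac{(\sigma_k-\bar\sigma)^2}{k}+(q_k-\bar q)^2\Big)\le\psi_k(\bar\sigma,\bar q)-\psi_k(\sigma_k,q_k). \tag{9}
$$

Both terms on the right are evaluated at the current $C$. Since $\psi_k(0,0)=d/k$ for every $C$,

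$$
\frac{\sigma_k^2}{k}+q_k^2+2\int_0^\tau\psi_k\le\frac{2d\tau}{k}. \tag{10}
$$

Similarly, $(\operatorname{Tr}C)^2\le dN$ gives $\frac{d}{d\tau}w^2\le d$, so $w^2\le d\tau$. Consequently,

$$
\|P\|^2=nw^2+O(\tau\log n), \tag{11}
$$

and the conservation laws give $\|C\|\le\|A\|\|B\|\lesssim1+n\tau$.

Let $J$ be the permutation matrix of $i\mapsto i'$. Differentiating (8) in $C$ yields

$$
\dot A=2B\big(nwI-nw^2C^\circ+R\big),\qquad \dot B=2A\big(nwI-nw^2C^\circ+R\big)^\top, \tag{12}
$$

where

$$
R=\sum_{k=1}^n\Big(\frac{\sigma_k-w}{k}I-\frac{\sigma_k^2-w^2}{k}C^\circ-\sigma_k\operatorname{diag}(\rho_k)J-q_k\rho_k\mathbf 1^\top\Big). \tag{13}
$$

Fix $L$ and consider $\tau\le Ln^{-1/2}$. Then $|w|,|\sigma_k|,|q_k|=O_L(n^{-1/4})$ and $\|C\|=O_L(n^{1/2})$. The first two terms of (13) therefore sum to $O_L(\log n)$. By (10) and Cauchy–Schwarz, $\int_0^\tau\|\rho_k\|\le\tau\sqrt{d/k}$. Summing over $k$, we obtain

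$$
\int_0^{Ln^{-1/2}}\|R\|\,d\tau=O_L(n^{-1/4}). \tag{14}
$$

#### Step 2: The heads follow the auxiliary flow

Define
$$
x=(n^{-1/6}A,\ n^{-1/6}B,\ n^{1/3}w),\qquad x^*=d^{1/3}(X_\infty,X_\infty,1).
$$

**Claim.** *For every neighborhood of $x^*$, there is an $L$ such that, for all large $n$, $x$ visits this neighborhood at some time $\tau_0\le Ln^{-1/2}$.*

Use the time $z=2\sqrt n\,\tau$, denote $d/dz$ by a prime, and set $y=\sqrt n\,w$ and $G=R/\sqrt n$. Then
$$
A'=B(yI-n^{-1/2}y^2C^\circ+G),\qquad B'=A(yI-n^{-1/2}y^2C^\circ+G)^\top,
$$
$$
y'=\operatorname{Tr}C-n^{-1/2}Ny .
$$
By (14), $\int\|G\|\,dz\to0$ on every bounded interval.

Let $U=(A+B)/2$ and $V=(A-B)/2$, so that $\operatorname{Tr}C=\|U\|^2-\|V\|^2$. Set
$$
\mu=\|U\|,\qquad X=U/\mu,\qquad Z=V/\mu,\qquad\kappa=n^{-1/2}\mu^3 .
$$
By (11) and the conservation laws, uniformly on bounded intervals,
$$
y^2=\mu^2(1+\|Z\|^2)-\|U_0\|^2-\|V_0\|^2+o(1). \tag{15}
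$$

*Initial growth.* As $n\to\infty$, the equations become
$$
U'=yU,\qquad V'=-yV,\qquad y'=\|U\|^2-\|V\|^2,\qquad y(0)=0 .
$$
Since $\|U_0\|>\|V_0\|$, this system has $y'\ge y'(0)>0$. On its maximal interval, $U$ keeps the direction $X_0$, its norm tends to infinity, and $\|U\|\|V\|$ is constant.

Given a small $\eta>0$, let $z_1$ be the time at which $\|U\|=2/\eta$ in the limit system. By Gronwall's lemma, the true solution converges to the limit one uniformly on $[0,z_1]$. For large $n$, it therefore satisfies at time $z_1$
$$
y>0,\qquad\mu\ge1/\eta,\qquad\|X-X_0\|+\|Z\|+\kappa\le\eta .
$$
We may also assume that $\int_{z_1}^{z_1+1}\|G\|\le\eta$.

*Formation of the heads.* Define a clock $s$ by $s'=n^{-1/2}y^2\mu^2$ and $s(z_1)=0$, and fix a horizon $\bar s$. Let $\mathcal I$ be the maximal subinterval of $[z_1,z_1+1]$ that starts at $z_1$ and on which $s\le\bar s$, $\mu>0$ and $\|Z\|\le1/2$. For the rest of this step, constants may depend on $\bar s$ but not on $\eta$.

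On $\mathcal I$ we have $\operatorname{Tr}C>0$, so $y$ stays positive. Substitute $A=\mu(X+Z)$, $B=\mu(X-Z)$ and $C=\mu^2(X^\top X+O(\|Z\|))$ in the equations. With $e=s'\|Z\|+\|G\|$, this gives
$$
\mu'/\mu=y-s'\mathcal N(X)+O(e),\qquad X'=s'F(X)+O(e),\qquad Z'=-2yZ+O(e).
$$
Let $\bar X(s)$ be the solution of (6) started at $X_0$. Gronwall's lemma, applied first to $Z$ and then to $X$, gives
$$
\|Z\|=O(\eta),\qquad\int_{\mathcal I}e=O(\eta),\qquad\|X-\bar X(s)\|=O(\eta).
$$

With $\Lambda(z)=\int_{z_1}^zy$, the equation for $\mu$ gives $\mu\gtrsim\eta^{-1}\exp\Lambda$. Then (15) gives $y/\mu=1+O(\eta)$. For small $\eta$, we thus have $\Lambda'\gtrsim\eta^{-1}\exp\Lambda$, which forces $\mathcal I$ to have length $O(\eta)$. So $\mathcal I$ can only end because $s$ reaches $\bar s$.

Finally,
$$
\kappa'=3s'\big(\mu/y-\kappa\mathcal N(X)\big)+O(\kappa e).
$$
By Gronwall's lemma again, $\kappa=\bar\kappa(s)+O(\eta)$, where $d\bar\kappa/ds=3(1-\bar\kappa\,\mathcal N(\bar X(s)))$ and $\bar\kappa(0)=0$. Lemma 2 gives $\mathcal N(\bar X(s))\to1/d$, so $\bar\kappa(s)\to d$. Since $x=\kappa^{1/3}(X+Z,\,X-Z,\,y/\mu)$, the claim follows by choosing $\bar s$ large, then $\eta$ small, then $n$ large.

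#### Step 3: Local geometry of the completion problem

Let $\mathcal M$ be the manifold of $d\times d$ matrices of rank $\delta$. List the odd coordinates first, so that $C_{\mathbf 1}=\begin{pmatrix}I&I\\I&I\end{pmatrix}$. A nearby matrix $Y=\begin{pmatrix}Y_1&Y_2\\Y_3&Y_4\end{pmatrix}$ lies in $\mathcal M$ exactly when $Y_3=Y_4Y_2^{-1}Y_1$. Thus
$$
\xi=\big(Y_1-I,\ Y_4-I,\ \text{off-diagonal part of }Y_2\big),\qquad\zeta=\operatorname{diag}(Y_2)-\mathbf 1
$$
are local coordinates on $\mathcal M$. The off-diagonal part of $Y_3$ is smooth and vanishes when $\xi=0$. Hence

$$
\|Y^\circ-I\|^2=\xi^\top Q(\xi,\zeta)\,\xi,\qquad Q\text{ smooth},\quad Q\succeq I. \tag{16}
$$

Near the origin, the gradient of (16) is $O(\|\xi\|)$, and its derivative along the vector $(\xi,0)$ is at least $\|\xi\|^2$. So the norm of this gradient is comparable to $\|Y^\circ-I\|$. Conjugating by a diagonal sign matrix gives the same property near every $C_\omega$.

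Define $f(A,B,w)=\|w(B^\top A)^\circ-I\|^2$. The map $(A,B,w)\mapsto wB^\top A$ sends $x^*$ to $C_\omega$, and it is a submersion onto $\mathcal M$ there. Therefore, on a fixed ball $\mathcal B$ around $x^*$,

$$
\sqrt f\ \lesssim\ \|\nabla f\|\ \lesssim\ \sqrt f. \tag{17}
$$

#### Step 4: Entering the valley

From now on, multiply $A$ and $B$ by $n^{-1/6}$, multiply $P$ and $w$ by $n^{1/3}$, and use the time $u=n^{2/3}\tau$. We keep the same letters, so that $x=(A,B,w)$. The loss and the equations for $w,\sigma_k,q_k$ keep their form. Thus (8), (9) and (10) hold with $u$ in place of $\tau$. Equation (12) becomes
$$
\frac{dx}{du}=-\nabla f(x)+\mathcal E,\qquad\mathcal E=\frac2n\big(BR,\ AR^\top,\ 0\big),
$$
where $R$ is given by (13) in the new variables.

Shrink $\mathcal B$ so that, on it, the signature is $\omega$ and $\|v\|$ is bounded below. While $x\in\mathcal B$, the definition of $\rho_k$ gives $|\sigma_k|\lesssim\|\rho_k\|+|q_k|$. Then (10) and (13) give
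$$
\|\mathcal E\|\lesssim\frac1n\sum_{k=1}^n\Big(\psi_k+\frac{1+u}{k}\Big).
$$

Let $u_0=n^{2/3}\tau_0=O(n^{1/6})$ be the time provided by Step 2, and let $u_2=n^{1/5}$. By (10), the integral of $\|\mathcal E\|$ from $u_0$ until $u_2$, or until $x$ leaves $\mathcal B$, is $O(n^{-3/5}\log n)$. On that interval, (17) gives, almost everywhere and for some $c>0$,
$$
\frac{d}{du}\sqrt f\le-c\sqrt f+O(\|\mathcal E\|). \tag{18}
$$
Integrating (18) and using (17) bounds the length of the path by $O\big(\sqrt{f(x(u_0))}+n^{-3/5}\log n\big)$. Given any small $\epsilon>0$, we can therefore choose the neighborhood in Step 2 so that, for all large $n$,
$$
\|x(u)-x^*\|\le\epsilon\qquad\text{for }u_0\le u\le u_2. \tag{19}
$$

Set $u_1=u_0+(\log n)^2$. By (18), $\sqrt f=O(n^{-3/5}\log n)$ on $[u_1,u_2]$, so $nf\le1$ there for large $n$. Let $\bar\psi_k$ be the average of $\psi_k$ over this interval. The loss is non-increasing, so (8) and (10) give

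$$
\ell(u_2)\le1+\sum_{k=1}^n\bar\psi_k,\qquad\bar\psi_k\le\frac{u_2}{u_2-u_1}\cdot\frac dk=\big(1+O(n^{-1/30})\big)\frac dk. \tag{20}
$$

Hence $\ell(u_2)\le d\log n+d+2<n$ for large $n$. The trajectory is thus in $\mathcal V_\omega$ at time $\tau=n^{-7/15}\le1$, and it stays there by Proposition 2.

If $\omega\ne\mathbf 1$, the same proposition gives, at all later times,
$$
\ell\ge\sum_{T=2}^{T_{\max}}\frac{d}{T+49d^2}=d\log n-O_d(1).
$$
This proves assertion 2.

#### Step 5: Convergence in the cosine valley

Let $\omega=\mathbf 1$.

*The loss falls below $d\log n$ by any prescribed amount.* Let $w^*=d^{1/3}$, and apply (9) on $[u_1,u_2]$ with $(\bar\sigma,\bar q)=(w^*,-w^*/2)$. At $x^*$ we have $w^*C^\circ=I$, $w^*v=\mathbf 1$ and $w^*m=2\cdot\mathbf 1$. So (19) gives $\psi_k(\bar\sigma,\bar q)\le c'\epsilon^2$, with $c'$ independent of $k$ and $\epsilon$. By (10), the squared distance in (9) is $O(u_1)$ at time $u_1$. Therefore $\bar\psi_k\le c'\epsilon^2+o(1)$.

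Fix an integer $K$ and take $c'K\epsilon^2\le1$. Using this bound for $k\le K$ and (20) for $k>K$, we obtain, for large $n$,

$$
\ell(u_2)\le d\log n-d\log K+3. \tag{21}
$$

*A trapping region.* Consider the matrices of $\mathcal M$ with trace $d$ near $C_{\mathbf 1}$. In the coordinates of Step 3, they form a neighborhood of the origin in a linear subspace. Let $\mathcal D$ denote the radial derivative, along the vector $(\xi,\zeta)$.

On this subspace, $d-\chi=(d/N)\|Y^\circ-I\|^2$. By (16), $\mathcal D(d-\chi)\ge0$ near the origin, and the Hessian of $d-\chi$ at the origin has kernel $\{\xi=0\}$.

The function $\beta$ is smooth there because $m\neq0$. It is non-negative and vanishes at the origin. When $\xi=0$, we have $m=\mathbf 1+v$, and the entries of $v$ in plane $b$ are $1+\zeta_b$ and $1/(1+\zeta_b)$. So $v-m/2$ equals $(\zeta_b/2,-\zeta_b/2)_b$ to first order, and this vector is orthogonal to $\mathbf 1$. It follows that $\beta=\|\zeta\|^2/(2d)+O(\|\zeta\|^3)$.

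Thus $\Phi=(d-\chi)+d\beta$ has a non-degenerate minimum, equal to zero, at $C_{\mathbf 1}$. We fix a small closed coordinate ball $\mathcal K$ in this subspace, independent of $n$ and $K$, on which $m\ne0$, $\mathcal D(d-\chi)\ge0$, and
$$
\Phi>0\quad\text{and}\quad\mathcal D\Phi>0\qquad\text{except at }C_{\mathbf 1}.
$$

Let $\hat C=dC/\operatorname{Tr}C$, which is defined throughout the valley. On the boundary of $\mathcal K$, $\Phi$ is bounded below by a positive constant. If $\hat C$ lies on this boundary, then (3) gives $\ell\ge d\log n-c_{\mathcal K}$, with $c_{\mathcal K}$ independent of $n$.

Choose $K$ so that $d\log K>c_{\mathcal K}+3$. Then choose $\epsilon$ small enough for (21) to hold and for $\hat C(u_2)$ to lie in the interior of $\mathcal K$. For all large $n$, the loss is now too small for $\hat C$ to reach the boundary. So $\hat C$ stays in $\mathcal K$ for all $u\ge u_2$.

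*Convergence.* Fix such an $n$. The loss at $(C,P)$ equals the loss at $(\hat C,\hat P)$, where $\hat P=(\operatorname{Tr}C/d)P$. On $\mathcal K$, both $N$ and $\|m\|$ are bounded below and $\|v\|$ is bounded above. So (2) shows that $\hat P$ is bounded, and hence so is $\|C\|\|P\|$. By (F4) and (F1), the trajectory converges to a critical point. Its loss is below $n$, and it satisfies $\hat C\in\mathcal K$.

At this point, $P$ minimizes the convex function $\ell(C,\cdot)$. Let $\ell^*(C)=\min_P\ell(C,P)$, which is smooth near $C$ by (3). The function $\ell(\cdot,P)-\ell^*$ is non-negative and vanishes at $C$, so the two terms have the same gradient there. Since $(A,B)\mapsto B^\top A$ is a submersion onto $\mathcal M$, the matrix $C$ is a critical point of $\ell^*$ on $\mathcal M$. By scale invariance, so is $\hat C$.

Differentiating (3) gives $\mathcal D\ell^*=a_1\mathcal D(d-\chi)+a_2\mathcal D\beta$, where
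$$
a_1=\sum_{k=1}^n\frac{1+(k-1)\beta}{1+k\beta},\qquad a_2=\sum_{k=1}^n\frac{\chi}{(1+k\beta)^2}\in(0,\,da_1].
$$
Therefore
$$
\mathcal D\ell^*=\Big(a_1-\frac{a_2}{d}\Big)\mathcal D(d-\chi)+\frac{a_2}{d}\,\mathcal D\Phi ,
$$
which is positive on $\mathcal K\setminus\{C_{\mathbf 1}\}$. Hence $\hat C=C_{\mathbf 1}$ and the limiting loss is zero. This proves assertion 1.

#### Step 6: The probability of success

Negating column $2b$ of both $A_0$ and $B_0$ preserves their joint law and their inner product. It negates column $2b$ of $X_0$. By Lemma 2, $\Omega(X_0)$ is therefore uniform on $\{\pm1\}^\delta$.

By assertions 1 and 2, the indicator of reaching zero loss converges almost surely, as $T_{\max}\to\infty$, to the indicator of $\{\Omega(X_0)=\mathbf 1\}$. Dominated convergence gives the limit $2^{-\delta}=2^{-d/2}$. ∎
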